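# Simultaneous oracle inference for the mean and covariance of irregularly sampled Gaussian spatio-temporal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** One realization of a Gaussian process is observed at irregular sites that fill a domain expanding in $D$ coordinates. The mean is partially linear, with a trend of Hölder order $\alpha$ and bounded covariates that are not confounded with the trend. The covariance is nonparametric and may be nonstationary. It is smooth in lag, distance and location, has eigenvalues bounded below, and decays at polynomial order $\rho>D$. Taking the regularity constants as known, we construct a fitted mean and a randomized residual field. If $D/(4\alpha)+D/\rho<1$, the fitted mean asymptotically coincides with the sieve generalized least squares fit that uses the true covariance. The residual field is then, up to a vanishing total variation error, a trend-free copy of the whole error vector that is independent of this fit. If the inequality fails, no procedure can produce such a copy uniformly over the model. We also find the sharp leverage exponent for the linear summaries of the data from which the copy can be made independent. The construction is not computationally efficient.

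*AMS subject classifications:* primary 62M30; secondary 62B15, 62G08.

*Keywords:* Generalized least squares; Le Cam deficiency; Local stationarity; Spatio-temporal statistics.

## 1. Introduction

This paper asks when the mean and the covariance of a spatio-temporal process can each be inferred, from one realization, as if the other were known. The question comes from Liu et al. [17], who study data from static and roving sensors. They remove a temporal trend by smoothing and enter the residuals in the likelihood as though they were the errors. For a twice differentiable trend and a parametric covariance, they show that a local maximizer estimates the covariance parameters with the known-trend asymptotic variance. This justifies one estimator. It leaves open whether the errors can be recovered well enough for all purposes, including tests of stationarity or separability and nonparametric covariance estimation.

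Earlier oracle results also concern particular procedures. Likelihood theory for parametric spatial covariances is developed in [2, 18]. For equally spaced stationary time series, the effect of a trend is studied in [11, 14, 20], and generalized least squares (GLS) with an estimated spectrum goes back to Hannan [12]. For independent errors, root-$N$ variance estimation has the smoothness threshold $D/4$ [6, 21].

Results covering all procedures belong to Le Cam's theory. Golubev et al. [10] treat centered stationary series, and Butucea et al. [5] treat centered locally stationary series. The latter reduce the data to quadratic statistics of the kind used below and obtain a Gaussian shift approximation. They require $m$ orthonormal basis matrices of spectral norm $O(N^{-1/2})$, with $m^{10}\log N=o(N)$. Here the mean is unknown, $m$ can be nearly of order $N$, and some lags may occur only a few times, so that the basis matrices need not be small.

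Under the sampling and smoothness conditions of Section 3.1, we show that the two inference problems separate when
$$\frac{D}{4\alpha}+\frac{D}{\rho}<1. \tag{1}$$
The data then yield both the known-covariance GLS fit and an independent, trend-free copy of the errors. Neither a lattice nor stationarity is needed. Condition (1) is necessary for the copy on every design that we allow. The copy also gives a bootstrap for low-leverage linear summaries that is valid in total variation.

The construction combines data fission [16] with resampling given perturbed sufficient statistics [4]. Its aim is related to sample amplification [1]. An exact split of one Gaussian vector with unrestricted covariance into independent parts is impossible [9]; our statement is approximate and uses the covariance structure. The lower bound adapts the device of hiding a random mean in the variance [21].

Section 2 gives the model and the procedure, Section 3 its asymptotic properties, and Section 4 the lower bounds. The proofs are in Appendix A.

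## 2. Model and estimation

### 2.1. Spatio-temporal semiparametric model

Let $v_i=(s_i,t_i)\in[0,1)^d\times[0,1)$, $i\le N$, be deterministic sites, and let $n$ be a positive integer. We consider two expanding-distance regimes in the spirit of [8].

- Only time expands: $D=1$, $z_i=nt_i$ and $\varrho_{ij}=|s_i-s_j|$.
- All coordinates expand: $D=d+1$, $z_i=nv_i$ and $\varrho_{ij}=n|s_i-s_j|$.

We observe
$$y=\mu+\varepsilon,\qquad \mu=X\beta+\big(f(z_i/n)\big)_{i\le N},\qquad \varepsilon\sim\mathcal N(0,\Gamma), \tag{2}$$
with $\beta$, $f$ and $\Gamma$ unknown. For $D=1$ this is the mean model of [17].

We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ denote the spectral norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry. Laws are denoted by $\mathcal L$ and total variation distance by $\mathrm{TV}$.

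### 2.2. Estimation by conditional resampling

Fix a small $\iota>0$ and put $n_0=\lceil N^{1/(2\rho-D)+2\iota/D}\rceil$. Divide $[0,n)^D$ into a grid of boxes with integer sides in $[n_0,2n_0]$. Let $V_0\subset\mathbb R^N$ consist of the vectors that are polynomials in $z_i$ of degree less than $\alpha$ on each box. Let $V$ be spanned by $V_0$ and the columns of $X$.

Denote the orthogonal projections onto $V_0$ and $V$ by $S_0$ and $S=UU^\top$, where $U^\top U=I$. Put $P=I-S$ and $Q=\Gamma^{-1}$. The oracle GLS fit is $\Pi y$, where
$$\Pi=U(U^\top QU)^{-1}U^\top Q .$$

Appendix A specifies a constant $\sigma$, a pilot covariance estimator, symmetric matrices $A_k$ and noise levels $\tau_k$, $k\in\mathcal K$. None of them depends on the unknown parameters. One *round* transforms an input $y$ as follows.

(i) Set $e=Py$ and $\tilde y=e+\sigma\zeta$, with fresh noise $\zeta\sim\mathcal N(0,I)$.

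(ii) Compute the pilot $\widehat\Gamma$ from $\tilde y$. Set $\widehat Q=\widehat\Gamma^{-1}$ and $B_k=\widehat QA_k\widehat Q$.

(iii) With fresh independent standard normal $Z_k$, compute
$$T_k=e^\top B_ke+\operatorname{tr}\{B_k(\widehat\Gamma-P\widehat\Gamma P)\}+\tau_kZ_k .$$

(iv) Draw the output $y^+$ from the density on $\mathbb R^N$ proportional to
$$\exp\Big\{-\frac{x^\top\widehat Qx}{2}-\frac{|\tilde y-Px|^2}{2\sigma^2}-\sum_{k\in\mathcal K}\frac{(T_k-x^\top B_kx)^2}{2\tau_k^2}\Big\}. \tag{3}$$

The fitted mean is $\widehat\mu=U(U^\top\widehat QU)^{-1}U^\top\widehat Qy$, with the pilot of the first round. The residual field $\varepsilon^*$ is the output after $\lceil\log_2N\rceil$ successive rounds.

## 3. Asymptotic properties

### 3.1. Asymptotic framework

Let $n\to\infty$. The constants $\alpha>0$, $\rho>D$, $M\ge2$ and $M_k\ge1$, $k\ge0$, are fixed and known.

**(A.1)** Each unit cube of the integer grid in $[0,n)^D$ contains at least one and at most $M$ of the $z_i$.

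**(A.2)** $\Gamma\succeq I/M$ and $|\Gamma_{ij}|\le M(1+|z_i-z_j|)^{-\rho}$.

**(A.3)** For unknown functions $g$ and $g_0$,
$$\Gamma_{ij}=g\big(z_i-z_j,\varrho_{ij},n|t_i-t_j|,v_i,v_j\big)+g_0(v_i)1\{i=j\}.$$
Their partial derivatives of each order $k$ are bounded by $M_k$, on $\mathbb R^D\times[0,\infty)^2\times[0,1]^{2d+2}$ and $[0,1]^{d+1}$ respectively.

**(A.4)** The Hölder norm of $f$ of order $\alpha$ is at most $M$. The matrix $X$, if present, has at most $M$ columns, $\|X\|_{\max}\le M$ and $X^\top(I-S_0)X\succeq(N/M)I$.

For $D=1$, (A.1) places no restriction on the sensor paths. Distances are separate arguments in (A.3), so cusps such as that of the exponential covariance are allowed.

### 3.2. Oracle properties

Let $\widehat\beta$ and $\widehat\beta_\Gamma$ be the coefficients of $X$ in $\widehat\mu$ and $\Pi y$.

**Theorem 1.** *Assume (A.1)–(A.4) and (1), and let $\iota$ be small enough in terms of $(\alpha,\rho,D)$. There is $c>0$ such that the following hold for large $N$, uniformly in the design and in $(\beta,f,\Gamma)$.*

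*(i) With probability at least $1-N^{-c}$,*
$$|\widehat\mu-\Pi y|+N^{1/2}|\widehat\beta-\widehat\beta_\Gamma|\le N^{-c}.$$

*(ii)* $\ \mathrm{TV}\{\mathcal L(\Pi y,\varepsilon^*),\ \mathcal L(\Pi y)\otimes\mathcal N(0,\Gamma)\}\le N^{-c}$.

By (ii), any procedure designed for a centered field can be applied to $\varepsilon^*$. Its size, power, coverage or risk under a loss in $[0,1]$ changes by at most $N^{-c}$.

The norm in (i) is not divided by $N^{1/2}$, so all standardized linear contrasts of the two fits agree at once. The statement compares them and does not remove the oracle's approximation bias. The bias of $\widehat\beta_\Gamma$ is $O\{(n_0/n)^\alpha\}$.

For $D=1$, condition (1) reads $\alpha>\rho/\{4(\rho-1)\}$. Twice differentiable trends are thus covered when $\rho>8/7$. For the covariance families simulated in [17], with a bounded spatial range, it requires $\alpha>1/4$ in the exponential case and $\alpha>3/8$ in the two nonstationary cases.

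Theorem 1 follows from a result for general means and domains. For $0<\iota\le D/\rho$, put
$$h=N^{-D/(2\rho-D)-\iota},\qquad b=N^{-\rho/(4\rho-2D)-\iota}.$$
The *lag class* of $\pm u\in\mathbb Z^D$ consists of the pairs $(i,j)$ with $\lfloor z_i\rfloor-\lfloor z_j\rfloor=\pm u$.

**(C.1)** Each unit grid cube of $\mathbb R^D$ contains at most $M$ of the $z_i$. The matrix $\Gamma$ belongs to a known class $\mathcal C$ whose members satisfy (A.2).

**(C.2)** For each lag class there is a known space of symmetric matrices supported on it, of dimension at most $K=N^{o(1)}$. This space approximates the restriction of every member of $\mathcal C$ to the class with entrywise error at most $N^{-2}$.

**(C.3)** $S$ is a known orthogonal projection with $\|S\|_\infty\le M$, $\max_iS_{ii}\le h$ and $\|(I-S)\mu\|_{\max}\le b$.

**Theorem 2.** *Let $y\sim\mathcal N(\mu,\Gamma)$, assume (C.1)–(C.3), and fix $M'>0$. There is $c>0$, depending only on $(\rho,D,\iota)$, such that the following hold uniformly for large $N$.*

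*(i) Let $\psi$ be any standard Gaussian vector, jointly Gaussian with $y$, such that $\max_i\operatorname{Var}\{\mathrm E(y_i\mid\psi)\}\le M'h$. With the randomization independent of $(\psi,y)$,*
$$\mathrm{TV}\{\mathcal L(\psi,\varepsilon^*),\ \mathcal L(\psi)\otimes\mathcal N(0,\Gamma)\}\le N^{-c}.$$

*(ii) If also $\|(I-\Pi)\mu\|_{\max}\le b$, then $\Pr(|\widehat\mu-\Pi y|>N^{-c})\le N^{-c}$.*

The procedure does not use $\psi$, which may depend on the unknown parameters.

**Corollary 1.** *Assume (C.1)–(C.3), and let $S'$ be an orthogonal projection with $\max_iS'_{ii}\le h$. Generate $\varepsilon_1^*$ from $y$, and $\varepsilon^*_{j+1}$ from $\varepsilon^*_j$. Then $(S'\varepsilon,S'\varepsilon_1^*,\dots,S'\varepsilon_J^*)$ is within $JN^{-c}$ in total variation of $J+1$ independent copies of $S'\varepsilon$.*

Monte Carlo confidence regions of any shape for $S'\mu$ therefore have their nominal coverage up to $JN^{-c}$.

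## 4. Sharpness of the conditions

**Theorem 3.** *Fix any sequence of designs satisfying (A.1), with no covariates. The infima below are over all randomized maps $y\mapsto\varepsilon^*$, and the suprema are over (A.2)–(A.4).*

*(i) If (1) fails, then*
$$\liminf_{n\to\infty}\ \inf\ \sup_{f,\Gamma}\ \mathrm{TV}\{\mathcal L(\varepsilon^*),\mathcal N(0,\Gamma)\}>0 .$$
*If $D/(4\alpha)+D/\rho>1$, the limit is $1$.*

*(ii) There are orthogonal projections $S'$ with $\max_iS'_{ii}\asymp N^{-D/(2\rho-D)}$ such that, even when $\mu=0$ is known,*
$$\liminf_{n\to\infty}\ \inf\ \sup_\Gamma\ \mathrm{TV}\{\mathcal L(S'y,\varepsilon^*),\ \mathcal L(S'y)\otimes\mathcal N(0,\Gamma)\}>0 .$$

Thus (1) is necessary for Theorem 1(ii), and the exponent in $h$ is sharp. We do not claim that (1) is necessary for Theorem 1(i), or for a purely temporal trend when space also expands.

The threshold has a simple meaning. Lags beyond $\ell=N^{1/(2\rho-D)}$ carry negligible information. A covariance component of range $\ell$ can have size $\ell^{-\rho}$, while a trend varying on that scale can have squared size $(\ell/n)^{2\alpha}$. Condition (1) says that the second is of smaller order.

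## Appendix A. Technical details

Constants $C$ may change from line to line, and $N$ is large. We write $\mathcal X\prec a$ if, for all $\epsilon,A>0$, eventually $\Pr(|\mathcal X|>N^\epsilon a)\le N^{-A}$, uniformly in all parameters and indices. We use the following known facts.

**(F.1)** An invertible matrix on $\ell^2(\mathbb Z^D)$ with entries $O\{(1+|i-j|)^{-\rho}\}$, $\rho>D$, has an inverse with the same decay [13]. Hence the inverses of finite matrices satisfying (A.2), with boundedly many sites per unit cube, have this decay with a uniform constant. Indeed, one can inject the sites into a finer lattice and extend by the identity. A sequence of counterexamples, placed as disjoint diagonal blocks, would contradict [13].

**(F.2)** If $\mathcal X$ is a polynomial of degree at most two in a Gaussian vector, with values in a normed space, then $\Pr(\|\mathcal X\|>t\,\mathrm E\|\mathcal X\|)\le Ce^{-\sqrt t/C}$ [7].

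**(F.3)** Let $\gamma$ be centered Gaussian with covariance $\preceq CI$, and let $\mathcal Y$ be a finite deterministic set of matrices. By Gaussian concentration [15], outside an event of probability $e^{-\log^2N}$,
$$|Y\gamma|\le C\|Y\|_F+C\|Y\|_2\big(\sqrt{\log|\mathcal Y|}+\log N\big)\quad\text{for all }Y\in\mathcal Y .$$

**(F.4)** Let $\nu$ be a norm and $\xi$ a standard Gaussian vector. A Euclidean ball of radius $r$ is covered by at most $e^{C(1+r^2)}$ balls of $\nu$-radius $\mathrm E\nu(\xi)$. This is the dual Sudakov inequality [15, Section 3.3].

**(F.5)** Suppose all dimensions are polynomial in $N$. For symmetric $A_k$,
$$\mathrm E\Big\|\sum\xi_kA_k\Big\|_2\le C\sqrt{\log N}\,\Big\|\sum A_k^2\Big\|_2^{1/2}.$$
Next let $\mathcal X_{ij}=\xi^\top Z_1^\top C^{ij}Z_2\xi$, with deterministic matrices and $\|Z_1\|_2,\|Z_2\|_2\le C$. Arrange $(C^{ij}_{aa'})$ as a matrix with $i$ among the row indices, $j$ among the column indices, and each of $a,a'$ on either side. Then $\mathrm E\|\mathcal X-\mathrm E\mathcal X\|_2$ is at most $C\log N$ times the largest spectral norm of these four arrangements. This is [3, Theorem 2.4] after decoupling, which follows from Jensen's inequality and the rotation $(\xi\pm\xi')/\sqrt2$.

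We also use that two Gaussian laws with uniformly well-conditioned covariances of order one are within $C(|\mu_1-\mu_2|+\|\Gamma_1-\Gamma_2\|_F)$ in total variation.

**Lemma 1.** *Let $F_0,F_1$ be vector-valued polynomials of degree at most two in a standard Gaussian vector $\xi$. Put $G=F_1-F_0$ and $F_t=F_0+tG$. Let $J_t$ be the Jacobian of $F_t$, and suppose that $s_t=\lambda_{\min}(J_tJ_t^\top)^{1/2}$ is bounded away from zero. Suppose also that, for all $t\in[0,1]$ and all vectors $a$,*
$$\Big\|\sum_ka_k\nabla^2F_{t,k}\Big\|_F\le B|a|,\qquad \sum_k\|\nabla^2F_{t,k}\|_2^2\le B^2 .$$
*Then*
$$\mathrm{TV}\{\mathcal L(F_0),\mathcal L(F_1)\}\le\int_0^1\Big[\mathrm E\Big(\frac{|G|+\|\nabla G\|_F}{s_t}+\frac{2B|G|}{s_t^2}\Big)^2\Big]^{1/2}dt .$$

**Proof.** Drop the index $t$. Put $a=(JJ^\top)^{-1}G$ and $u=J^\top a$, so that $Ju=G$, $|a|\le|G|/s^2$ and $|u|\le|G|/s$. For smooth compactly supported $\phi$ with $0\le\phi\le1$, integration by parts gives
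$$\frac d{dt}\mathrm E\phi(F_t)=\mathrm E\{\phi(F_t)(\xi^\top u-\operatorname{div}u)\}.$$
The second factor has second moment at most $\mathrm E|u|^2+\mathrm E\|\nabla u\|_F^2$ [19, Section 1.3]. With $J^+=J^\top(JJ^\top)^{-1}$,
$$\partial_iu=(I-J^+J)(\partial_iJ)^\top a+J^+\{\partial_iG-(\partial_iJ)u\}.$$
Hence $\|\nabla u\|_F\le B|a|+(\|\nabla G\|_F+B|u|)/s$, and the result follows. □

### The covariance basis and the pilot

Assume (C.1)–(C.3), with $K\ge\log N$ without loss of generality. Put $\delta=(\rho-D)/2$ and $\omega=N^{-\iota/4}$. Choose powers of two $\ell_0<\ell_1<L$ with
$$\ell_0\asymp K^{2/\delta},\qquad \Lambda:=\ell_1^D\asymp\omega^{-1/26},\qquad L^D\asymp N^{D/(2\rho-D)+\iota/2}.$$
Set $m=KL^D$ and $\omega_1=\ell_1^{-\min(\delta,D)}$. Thus $\omega_1$ is of the order of a fixed negative power of $N$.

For each $\Gamma\in\mathcal C$ fix the approximants in (C.2), and let $\bar\Gamma$ be their sum over the classes with $\|u\|_{\max}<L$. Since $N^{-2}=o(L^{-\rho})$, the matrix $\bar\Gamma$ obeys the decay bound in (A.2) with constant $2M$. The remainder $\Delta_\infty=\Gamma-\bar\Gamma$ satisfies
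$$\|\Delta_\infty\|_F^2\le C(NL^{D-2\rho}+N^{-2}),\qquad\|\Delta_\infty\|_2\le C(L^{D-\rho}+N^{-1}).$$
Comparing exponents gives
$$\sqrt{mh}+\sqrt m\,b+(mNb^4)^{1/4}+\|\Delta_\infty\|_F+\sqrt N\,b\,\|\Delta_\infty\|_2\prec\omega. \tag{4}$$

Let $\|Z\|_{\rm row}$ be the largest Euclidean norm of a row of $Z$. Then $\|WZ\|_{\rm row}\le\|W\|_\infty\|Z\|_{\rm row}$ and $\|S\|_{\rm row}\le\sqrt h$. Every matrix $A_k$ below is symmetric, has Frobenius norm one, and has at most $2M$ nonzero entries per row. By the Cauchy–Schwarz inequality, for any vector $g$ and matrix $Z$,
$$|A_kg|\le C\|g\|_{\max},\qquad\|A_kZ\|_F\le C\|Z\|_{\rm row}. \tag{5}$$

In each space of (C.2), take an Auerbach basis for $\|\cdot\|_{\max}$, that is, a basis of unit vectors whose coordinate functionals have norm one. An orthogonal change of this basis makes it Frobenius orthogonal. The new vectors and coordinate functionals have norms at most $\sqrt K$. After normalization we obtain at most $Cm$ orthonormal matrices $A_k$, each supported on one lag class $u_k$, with
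$$\bar\Gamma=\sum_k\theta_kA_k,\qquad\|\theta_kA_k\|_\infty\le C_1K(1+\|u_k\|_{\max})^{-\rho}.$$

We group the indices into $O(\log^2N)$ nonempty *pieces* $p$. Let $m_p$ be the size of $p$ and $\bar\Gamma_p$ the corresponding part of $\bar\Gamma$.

Piece $0$ contains the $k$ with $\|u_k\|_{\max}<\ell_0$, so that $m_0\prec1$. Put $\kappa_0=r_0=\eta_0=1$. Let $\Theta_0=\{\bar\Gamma_0:\Gamma\in\mathcal C\}$. It has a Frobenius $1$-net $\mathcal D_0\subset\Theta_0$ with $\log|\mathcal D_0|\le Cm_0\log N\prec1$.

The other pieces are indexed by dyadic pairs $p=(\ell,a)$ with $\ell\ge\ell_0$. They contain the $k$ with $\ell\le\|u_k\|_{\max}<2\ell$ and $a/2<\|A_k\|_\infty\le a$. Define
$$\Theta_p=\Big\{\sum_{k\in p}\theta_k'A_k:\ \|\theta'_kA_k\|_\infty\le C_1K\ell^{-\rho}\Big\},$$
$$\kappa_p=m_pa^2,\qquad r_p=2C_1K\ell^{-\rho}\sqrt{m_p}/a,\qquad\eta_p=\sqrt{\kappa_p}\,r_p .$$
The set $\Theta_p$ contains $\bar\Gamma_p$ and has Frobenius radius at most $r_p$. Since there are at most $CK\ell^D$ indices with a given $\ell$,
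$$\sum_{k\in p}\|A_k\|_2^2\le\kappa_p,\qquad\eta_p\le CK^2\ell^{-2\delta},\qquad\sum_{p\ne0}\eta_p=o(1). \tag{6}$$
The bound on $\eta_p$ does not involve $a$. This is why rarely observed lags do no harm.

**Lemma 2.** *There is a known finite set $\mathcal W\ni I$ of matrices, with $\log|\mathcal W|\prec1$ and $\|W\|_\infty,\|W^\top\|_\infty\le1$ for $W\in\mathcal W$, with the following property. Let $\widehat\Gamma=\sum_p\widehat\Gamma_p$, where $\widehat\Gamma_0\in\mathcal D_0$ and $\widehat\Gamma_p\in\Theta_p$. Then $I/C\preceq\widehat\Gamma\preceq CI$, and*
$$\widehat\Gamma^{-1}=\sum_{W\in\mathcal W}a_WW\quad\text{with}\quad\sum_W|a_W|\le C .$$

**Proof.** Members of $\Theta_0$ satisfy (A.2) with $2M$, so $\|\widehat\Gamma_0^{-1}\|_\infty\le C_2$ by (F.1). By (6), $\widehat\Gamma-\widehat\Gamma_0$ is a combination of the matrices $A_k/\|A_k\|_\infty$ with total absolute weight $o(1)$. This gives the eigenvalue bounds.

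Let $\mathcal W$ contain $I$, the matrix units, and all products of at most $2\lceil\log_2N\rceil+1$ factors of the form $A_k/\|A_k\|_\infty$ or $\Gamma_0^{-1}/C_2$, $\Gamma_0\in\mathcal D_0$. Expand $\widehat\Gamma^{-1}$ in a Neumann series around $\widehat\Gamma_0$. The $j$th term is a combination of products of $2j+1$ such factors, with weight at most $C_22^{-j}$. The terms with $j>\lceil\log_2N\rceil$ sum to a matrix whose absolute entries add up to at most $C$. This is a bounded combination of matrix units. □

Lemma 2, (F.2) and a union bound give the following *substitution rule*. Consider a Gaussian polynomial of degree at most two, with values in a normed space, that is linear in each of one or two matrix arguments. If its expected norm is at most $a$ for all arguments in $\mathcal W$, then its norm at $\widehat Q$ is $\prec a$. This holds however $\widehat Q$ depends on the data.

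On the span of piece $p$ define the norm
$$\nu_p(A)=\frac{\|A\|_2}{\sqrt{\kappa_p}}+\frac{\|A\|_F}{\sqrt{m_p}}+\max_{W\in\mathcal W}\frac{\|AWS\|_F}{\sqrt{m_ph}} .$$
By (5) and (6), $\nu_p\le C\|\cdot\|_F$. By (5), (F.2) and (F.5), $\mathrm E\nu_p(\sum_{k\in p}\xi_kA_k)\prec1$. For $p\neq0$, (F.4) therefore gives a net $\mathcal D_p\subset\Theta_p$ of $\nu_p$-radius $\prec1$ with
$$\log|\mathcal D_p|\prec1+r_p^2. \tag{7}$$
The net $\mathcal D_0$ has the same two properties.

We can now define the pilot. Put
$$\Omega_{kl}=\operatorname{tr}(A_kPA_lP),\qquad\tilde\theta=\Omega^{-1}\big(\tilde y^\top A_k\tilde y-\sigma^2\operatorname{tr}A_k\big)_k .$$
Let $\widehat\Gamma_p$ be a point of $\mathcal D_p$ nearest in $\nu_p$ to $\sum_{k\in p}\tilde\theta_kA_k$, and let $\widehat\Gamma=\sum_p\widehat\Gamma_p$.

Choose the constant $\sigma$ so large that, throughout $\mathcal C$, we have $\sigma^2\ge2\|\Gamma\|_2$ and
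$$H:=\Gamma P(P\Gamma P+\sigma^2I)^{-1}\quad\text{satisfies}\quad\|H\|_\infty\le\frac1{2(1+M)} . \tag{8}$$
A Neumann series shows that this is possible.

Write $\mu^\circ=P\mu$ and $w=P\varepsilon+\sigma\zeta$, so that $\tilde y=\mu^\circ+w$. Let $\Delta_p=\bar\Gamma_p-\widehat\Gamma_p$. Treat $\Delta_\infty$ as one more piece, with $\kappa_\infty=1$ and $r_\infty=\eta_\infty=\omega$. Then $\Delta:=\Gamma-\widehat\Gamma=\sum_p\Delta_p$.

**Lemma 3.** *We have $\nu_p(\Delta_p)\prec1$ for $p\ne\infty$. For all $p$,*
$$\|\Delta_p\|_F\prec r_p,\qquad\|\Delta_p\|_2\prec\sqrt{\kappa_p},\qquad(1+r_p)\|\Delta_p\|_2\prec\eta_p, \tag{9}$$
$$\max_{W\in\mathcal W}\|\Delta_pWS\|_F\prec\omega,\qquad\sup_{\|g\|_{\max}\le b}|\Delta_pg|\prec\omega. \tag{10}$$

**Proof.** By Bessel's inequality and (5),
$$\|\Omega-I\|_F^2\le4\sum_k\|A_kS\|_F^2\le Cmh\prec\omega^2 .$$
In particular $\Omega$ is invertible. Let $\chi_k=w^\top A_kw-\mathrm Ew^\top A_kw$. Orthonormality gives $\operatorname{Cov}(\chi)\preceq CI$. Moreover,
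$$\tilde\theta-\theta=\Omega^{-1}(\chi+\chi'),\qquad\chi'_k=\operatorname{tr}(A_kP\Delta_\infty P)+2\mu^{\circ\top}A_kw+\mu^{\circ\top}A_k\mu^\circ .$$
By (4), (5) and (F.2), $|\chi'|\prec\|\Delta_\infty\|_F+\sqrt m\,b+\sqrt{mN}\,b^2\prec\omega$. Also $\mathrm E|(\Omega^{-1}-I)\chi|^2\prec\omega^2$. Thus $|\tilde\theta-\theta-\chi|\prec\omega$.

If $\kappa_p>1$, then $r_p\le\eta_p\le1$, and so $\nu_p(\Delta_p)\le C$. Otherwise, by the nearest-point definition, it suffices to show that $\nu_p(\sum_{k\in p}\chi_kA_k)\prec1$. For $p=0$ this follows from $m_0\prec1$. For $p\neq0$, the last two terms of $\nu_p$ are handled by $\operatorname{Cov}(\chi)\preceq CI$, (5) and (F.2). For the first term, apply (F.5) to $\sum_{k\in p}(A_k)_{ij}(A_k)_{aa'}$. Its arrangements have norms
$$\Big\|\sum_{k\in p}A_k^2\Big\|_2^{1/2}\le\sqrt{\kappa_p}\qquad\text{or}\qquad\Big\|\sum_{k\in p}A_k\otimes A_k\Big\|_2\le\kappa_p\le\sqrt{\kappa_p}.$$
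This proves the first claim.

Together with $\|\Delta_p\|_2\le\sqrt{\kappa_p}\|\Delta_p\|_F$, it gives (9) and the first part of (10). For the second part, multiply two bounds on $|\Delta_pg|$:
$$|\Delta_pg|^2\le\big(\|\Delta_p\|_2\sqrt N\,b\big)\big(C\|\Delta_p\|_F\sqrt m\,b\big)\prec\eta_p\sqrt{mN}\,b^2\prec\omega^2 .$$
The statements for $p=\infty$ follow from (4). □

### The retained statistics

Call a piece *coarse* if $p=0$ or $\ell<\ell_1$. Call it *fine* if $\ell\ge\ell_1$ and $\kappa_p\le\ell_1^{-2\delta}$. The remaining pieces, including $\infty$, are *discarded*. By (6), non-coarse pieces have $\eta_p\prec\omega_1^2$, and discarded pieces have $r_p\prec\omega_1$.

There are $\prec\Lambda$ coarse indices. Let $E$ be the set of rows in which some coarse $A_k$ has an entry larger than $\Lambda^{-3}$ in modulus. Then $|E|\prec\Lambda^7$. The *extra* matrices are the normalized symmetric matrix units on $E\times E$, and there are $\prec\Lambda^{14}\le m$ of them.

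The set $\mathcal K$ indexes the coarse, extra and fine matrices. Take $\tau_k=\Lambda^{-2}$ for coarse and extra indices, and $\tau_k=N^{-1}$ for fine indices. This family is a union of two orthonormal systems.

**Lemma 4.** *There are coefficients $\vartheta_k$, depending only on $(\Gamma,\widehat\Gamma)$, such that $R=Q-\widehat Q-\sum_{k\in\mathcal K}\vartheta_kB_k$ has the following property. Let $g$ be deterministic with $\|g\|_{\max}\le Cb$. Let $\gamma$ be centered Gaussian with covariance $\preceq CI$, possibly dependent on $\widehat\Gamma$. Then*
$$\|R\|_F+|R(g+\gamma)|+|(\tau_k\vartheta_k)_k|\prec\omega_1,\qquad|S(\widehat Q-Q)(g+\gamma)|\prec\omega_1 .$$

**Proof.** Let $\Delta_c=\sum\lambda_kA_k$ and $\Delta_f$ be the coarse and fine parts of $\Delta$. Lemma 3 gives $\|\Delta_c\|_F^2\prec\Lambda$, and hence $\sum|\lambda_k|\prec\Lambda$. Let $I_E$ be the coordinate projection onto $E$. We start from the identity
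$$Q-\widehat Q=\widehat Q(-\Delta+\Delta Q\Delta)\widehat Q .$$
Let $\vartheta$ consist of the coefficients of $-\Delta_c$, of $I_E\Delta_cQ\Delta_cI_E$ and of $-\Delta_f$ in the coarse, extra and fine systems. Since $\|\Delta_f\|_F\le C\sqrt N$, we get $|(\tau_k\vartheta_k)_k|\prec\Lambda^{-1}+N^{-1/2}$. Moreover $R=\widehat QR'\widehat Q$, where
$$R'=-\sum_{p\text{ discarded}}\Delta_p+\sum_{p,q\text{ not both coarse}}\Delta_pQ\Delta_q+\sum_{k,l\text{ coarse}}\lambda_k\lambda_lC_{kl}$$
and $C_{kl}=A_kQA_l-I_EA_kQA_lI_E$.

Consider the middle sum. By (9),
$$\|\Delta_pQ\Delta_q\|_F\prec\min\big(\sqrt{\kappa_p}\,r_q,\ r_p\sqrt{\kappa_q}\big)\le\sqrt{\eta_p\eta_q}\prec\omega_1 .$$
Apply (F.3) to all possible values of $\Delta_pQ\Delta_qW$, $W\in\mathcal W$. By (7), (9) and Lemma 2,
$$|\Delta_pQ\Delta_q\widehat Q\gamma|\prec\omega_1+\|\Delta_p\|_2\|\Delta_q\|_2(1+r_p)(1+r_q)\prec\omega_1 .$$
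Since $\|\widehat Qg\|_{\max}\le Cb$, (10) gives $|\Delta_pQ\Delta_q\widehat Qg|\prec\omega$. The first sum is treated in the same way, using $r_p\prec\omega_1$.

For the last sum, $\|(I-I_E)A_k\|_2\le2M\Lambda^{-3}$, so $\|C_{kl}\|_F\le C\Lambda^{-3}$. The substitution rule and (5) give $|C_{kl}\widehat Q(g+\gamma)|\prec b+\Lambda^{-3}$. This sum therefore contributes $\prec\Lambda^{-1}$ to both norms. The first assertion follows.

For the second, write $S(\widehat Q-Q)=S\widehat Q\Delta Q$. By (F.1) and (10), $|\Delta Qg|\prec\omega$. For non-coarse $p$, apply (F.3) to all possible values of $SW^\top\Delta_pQ$. With (7), (9) and (10), this gives $|S\widehat Q\Delta_pQ\gamma|\prec\omega+\eta_p$. For coarse $k$, the substitution rule and (5) give $|S\widehat QA_kQ\gamma|\prec\sqrt h$. The coarse part is thus $\prec\Lambda\omega\prec\omega_1$. □

**Lemma 5.** *Let $(\psi,y)$ be as in Theorem 2(i), with $Y=\operatorname{Cov}(y,\psi)$. After one round, the law of $(\psi,y^+)$ is at total variation distance $\prec\omega_1$ from the Gaussian law with the same marginal covariances and with $(\mu,Y)$ replaced by $(HP\mu,HPY)$.*

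**Proof.** *Step 1: a coupling.* The hypothesis says that $\|Y\|_{\rm row}^2\le M'h$. The vector $\varepsilon-Hw$ is independent of $w$ and has covariance $\Sigma=(Q+\sigma^{-2}P)^{-1}$. Since $YY^\top\preceq\Gamma$ and $\sigma^2\ge2\|\Gamma\|_2$, the covariance of $\psi-\mathrm E(\psi\mid w)$ is at least $I/2$. Let $\psi'$ be the standardization of this vector. Then $\bar Y=\operatorname{Cov}(\varepsilon-Hw,\psi')$ equals $(I-HP)Y$ times a matrix of bounded spectral norm, so $\|\bar Y\|_{\rm row}\le C\sqrt h$.

Put $O=\Sigma^{-1/2}\bar Y$ and $O'=(I-OO^\top)^{1/2}$. We may realize the variables so that
$$\varepsilon=Hw+\Sigma^{1/2}(O\psi'+O'\xi),$$
with $\xi$ standard Gaussian and independent of $(w,\psi)$. Define
$$\varepsilon^+=Hw+\Sigma^{1/2}\xi,\qquad x=H\mu^\circ+\varepsilon^+=H\tilde y+\Sigma^{1/2}\xi .$$
The pair $(\psi,x)$ has the target law.

Since $I-O'=OO^\top(I+O')^{-1}$,
$$\upsilon:=P\varepsilon-\varepsilon^+=\bar Y\{\psi'-O^\top(I+O')^{-1}\xi\}-S\varepsilon .$$
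Thus $\upsilon=\Upsilon\Xi$ for a standard Gaussian vector $\Xi$ that includes $\xi$, with $\|\Upsilon\|_{\rm row}\le C\sqrt h$ and $\|\Upsilon\|_2\le C$.

*Step 2: comparison with ideal statistics.* Put $T_k^\circ=x^\top B_kx+\tau_kZ_k$ and $G=T-T^\circ$. Write $e-x=g_1+\upsilon$ and $e+x=g_2+\upsilon'$. Here $\upsilon'=P\varepsilon+\varepsilon^+$, and $g_1,g_2$ are deterministic with entries at most $2b$ in modulus. Then
$$\begin{aligned}G_k={}&g_1^\top B_kg_2+\big(g_1^\top B_k\upsilon'+\upsilon^\top B_kg_2\big)\\&+\operatorname{tr}\{B_k(\upsilon'\upsilon^\top-\mathrm E\upsilon'\upsilon^\top)\}+\operatorname{tr}\{B_k(P\Delta P-\Delta)\}.\end{aligned}$$
We bound the four terms as vectors indexed by $k$.

- The first has norm at most $C\sqrt{mN}\,b^2$ by (5).
- The second is $\prec\sqrt m\,b$ by (5) and the substitution rule.
- The third is $\prec\sqrt{mh}$ by the same rule, because $\operatorname{Var}(\upsilon^\top W_1^\top A_kW_2\upsilon')\le C\|A_kW_1\Upsilon\|_F^2\le Ch$.
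- The fourth is at most $C\|\Delta S\|_F$ by Bessel's inequality.

By (4) and (10), $|G|\prec\omega$.

Now hold $(\psi,\tilde y)$, and therefore $\widehat Q$, fixed. If $\Upsilon_\xi$ denotes the columns of $\Upsilon$ belonging to $\xi$, then
$$\nabla_\xi G_k=2\Sigma^{1/2}B_k(e-x)+2\Upsilon_\xi^\top B_k(\mu^\circ+P\varepsilon).$$
We have $\|e-x\|_{\max}\prec b+\sqrt h$ and $\|A_kW\Upsilon_\xi\|_F\le C\sqrt h$. So (5) and the substitution rule give $\|\nabla G\|_F\prec\omega$.

*Step 3: nondegeneracy.* Let $\kappa=\sum_{k\text{ fine}}\|A_k\|_2^2\prec\ell_1^{-2\delta}$. Apply (F.5) to the matrix with entries $\varepsilon^{+\top}W_1^\top A_kA_lW_2\varepsilon^+$, for fine $k,l$. Two arrangements are block matrices whose blocks have norms at most $\|A_k\|_2\|A_l\|_2$, so their norms are at most $\kappa$. The other two have norms at most $\sqrt\kappa$, because
$$\sum_l\Big\|\sum_ka_kA_kA_l\Big\|_F^2\le\kappa|a|^2 .$$
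By the substitution rule, uniformly over unit vectors $a$ on the fine indices,
$$\bigg|\,\Big|\sum a_kA_k\widehat Q\varepsilon^+\Big|^2-\Big\|\sum a_kA_k\widehat Q\Gamma^{1/2}\Big\|_F^2\,\bigg|\prec\sqrt\kappa .$$
The subtracted term is at least $1/C$. Replacing $\varepsilon^+$ by $x$ changes the vector by at most $C\sqrt m\,b$. Hence $|\sum a_kA_k\widehat Qx|\ge|a|/C$ for all fine $a$, outside an event of superpolynomially small probability.

Let $J_t$ be the Jacobian of $T^\circ+tG$ in $(\xi,Z)$. Split a general vector $a$ into its coarse and extra part $a'$ and its fine part $a''$. The $Z$-columns give $|a'|\le\Lambda^2|J_t^\top a|$. Since $\|\widehat Qx\|_{\max}\prec1$, (5) gives $|\sum a'_kA_k\widehat Qx|\prec\Lambda^7|a'|$. The $\xi$-part of $J_0^\top a$ is $2\Sigma^{1/2}\widehat Q\sum a_kA_k\widehat Qx$, so
$$|a''|\le C\Big(|J_t^\top a|+\|\nabla G\|_F|a|+\Big|\sum a'_kA_k\widehat Qx\Big|\Big).$$
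It follows that $1/s_t\prec\Lambda^9$, uniformly in $t$. Also $s_t\ge N^{-1}$ everywhere.

The Hessian conditions of Lemma 1 hold with $B^2=C(1+\sum_{\mathcal K}\|A_k\|_2^2)\prec\Lambda^{14}$. Apply that lemma conditionally on $(\psi,\tilde y)$ and take expectations. The exceptional events are negligible because all the moments involved are polynomially bounded. We obtain
$$\mathrm{TV}\{\mathcal L(\psi,\tilde y,T),\mathcal L(\psi,\tilde y,T^\circ)\}\prec\Lambda^{25}\omega\prec\omega_1. \tag{11}$$

*Step 4: resampling.* Condition on $(\psi,\tilde y)$. Then $x\sim\mathcal N(H\tilde y,\Sigma)$, with density proportional to
$$\exp\{-x^\top Qx/2-|\tilde y-Px|^2/(2\sigma^2)\}.$$
Let $x^\dagger$ have this density with $Q-R$ in place of $Q$, on the event that $\|R\|_2$ is small. Its mean is $H\tilde y+(\Sigma^{-1}-R)^{-1}RH\tilde y$. The two laws are therefore within $C(\|R\|_F+|RH\tilde y|)$.

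Consider the joint density in $(x,T)$ proportional to (3) times $\exp(-\vartheta^\top T/2)$. It has three properties:

- the law of $x$ given $T$ is exactly (3);
- the marginal law of $x$ is that of $x^\dagger$;
- given $x$, the $T_k$ are independent $\mathcal N(x^\top B_kx-\tau_k^2\vartheta_k/2,\ \tau_k^2)$.

This joint law is thus within $C\{\|R\|_F+|RH\tilde y|+|(\tau_k\vartheta_k)_k|\}$ of the law of $(x,T^\circ)$. By Lemma 4 with $g=H\mu^\circ$ and $\gamma=Hw$, the bound is $\prec\omega_1$. So sampling from (3) with $T^\circ$ reproduces the conditional law of $x$ up to $\prec\omega_1$. By (11), the same holds on average with $T$. □

**Proof of Theorem 2.** By (8), each application of Lemma 5 at least halves $\|P\mu\|_{\max}$ and $\|Y\|_{\rm row}$, and $\|HP\mu\|_{\max}\le\|P\mu\|_{\max}/2$. The hypotheses therefore persist. Markov kernels contract total variation, so the errors of the rounds add up to $\prec\omega_1$.

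After $\lceil\log_2N\rceil$ rounds, the approximating Gaussian law has $|\mu|+\|Y\|_F\le CN^{-1/2}$. It is then within $CN^{-1/2}$ of the product law, which proves (i).

For (ii), $U^\top Q(I-\Pi)=0$ gives
$$\widehat\mu-\Pi y=U(U^\top\widehat QU)^{-1}U^\top(\widehat Q-Q)(I-\Pi)y .$$
Apply Lemma 4 with $g=(I-\Pi)\mu$ and $\gamma=(I-\Pi)\varepsilon$. □

**Proof of Corollary 1.** Write $S'=U'U'^\top$ with $U'^\top U'=I$, and take $\psi=(U'^\top\Gamma U')^{-1/2}U'^\top\varepsilon$. The rows of $\operatorname{Cov}(y,\psi)=\Gamma U'(U'^\top\Gamma U')^{-1/2}$ have norm at most $C\sqrt h$. Apply Theorem 2(i) once with mean $\mu$, and then $J-1$ times with mean zero. □

**Proof of Theorem 1.** We verify the hypotheses of Theorem 2, enlarging $M$ if necessary. Condition (C.1) is immediate.

For pairs with $\lfloor z_i\rfloor-\lfloor z_j\rfloor=u$, the arguments of the function $g$ in (A.3) lie in a set of bounded diameter in a fixed dimension $q$. Piecewise Taylor polynomials of degree $k-1$ on a mesh of size $N^{-3/k}$ have error at most $C_kN^{-3}$. They form a space of dimension at most $C_kN^{3q/k}$. Treat $g_0$ in the same way, symmetrize, and let $k$ increase slowly with $N$. This gives (C.2).

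By Markov's inequality for polynomials, a polynomial of bounded degree on one of our boxes exceeds half its maximum modulus on a sub-box of side $n_0/C$. By (A.1), this sub-box contains at least $n_0^D/C$ sites. So $V_0$ has an orthonormal basis $U_0$, with boundedly many vectors supported on each box, such that $\|U_0\|_{\max}\le Cn_0^{-D/2}$.

By (F.1), the entries of $U_0^\top QU_0$ decay at order $\rho$ in the distance between box indices. A second use of (F.1) gives $\|(U_0^\top QU_0)^{-1}\|_\infty\le C$. Hence the GLS projection $\Pi_0$ onto $V_0$ satisfies $\|\Pi_0\|_\infty\le C$. With $\tilde X=(I-\Pi_0)X$, condition (A.4) gives $\|\tilde X\|_{\max}\le C$ and $\tilde X^\top Q\tilde X\succeq(N/C)I$. Therefore
$$\Pi=\Pi_0+\tilde X(\tilde X^\top Q\tilde X)^{-1}\tilde X^\top Q$$
satisfies $\|\Pi\|_\infty\le C$. The same argument with $Q=I$ gives $\|S\|_\infty\le C$ and $S_{ii}\le Cn_0^{-D}\le h$.

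Taylor's theorem now bounds $\|P\mu\|_{\max}$, $\|(I-\Pi)\mu\|_{\max}$ and the bias of $\widehat\beta_\Gamma$ by
$$C(n_0/n)^\alpha\le CN^{-2\alpha(\rho-D)/\{D(2\rho-D)\}+2\alpha\iota/D}.$$
For small $\iota$ this is at most $b$, because (1) is equivalent to $2\alpha(\rho-D)/D>\rho/2$.

Part (i) follows from Theorem 2(ii) and the identity $(I-S_0)(\widehat\mu-\Pi y)=(I-S_0)X(\widehat\beta-\widehat\beta_\Gamma)$. For (ii), $\Pi y$ is a function of $\psi=(U^\top QU)^{-1/2}U^\top Q\varepsilon$. The rows of $\operatorname{Cov}(y,\psi)=U(U^\top QU)^{-1/2}$ have norm at most $C\sqrt h$, so Theorem 2(i) applies. □

**Proof of Theorem 3.** Choose a real, even Schwartz function $\varphi$ with Fourier transform supported in a small ball. Normalize it so that $\Psi=\varphi*\varphi$ has $\Psi(0)=1$. If the ball is small enough, then $\Psi\ge1/2$ on $[-2,2]^D$, all derivatives of $\Psi$ are bounded by one, and Poisson summation gives
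$$\sum_{k\in\mathbb Z^D}\varphi(x-k)\varphi(x'-k)=\Psi(x-x').$$

For fixed $\theta\in(0,1]$, let $\ell=\lceil\theta n^{D/(2\rho-D)}\rceil$ and $a=c_0\ell^{-\rho}$. Put
$$\Phi_{ik}=\sqrt a\,\varphi(z_i/\ell-k),\qquad\mathcal E=\Phi\Phi^\top=\big[a\Psi\{(z_i-z_j)/\ell\}\big]_{i,j}.$$
For a small constant $c_0$, the matrices $I+t\mathcal E$, $t\in[0,1]$, satisfy (A.2) and (A.3). Also $\|\mathcal E\|_2\le Ca\ell^D\to0$.

Let $S'$ project onto the vectors that are constant on the boxes of a grid with integer sides in $[\ell,2\ell]$. At the normalized indicator of a box, the quadratic form of $\mathcal E$ is at least $a\ell^D/2$. Together with the decay of $\Psi$, this gives
$$\|S'\mathcal ES'\|_F^2\asymp\|\mathcal E\|_F^2\asymp a^2N\ell^D\asymp c_0^2\theta^{D-2\rho}.$$
Passing to a subsequence, assume that $\|\mathcal E\|_F\to\lambda>0$ and $\|S'\mathcal ES'\|_F\to\lambda'>0$.

Diagonalize $\mathcal E$ and apply Lyapunov's theorem. Under $\mathcal N(0,I+t\mathcal E)$,
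$$\frac{y^\top\mathcal Ey-\operatorname{tr}\mathcal E}{\sqrt2\,\lambda}\ \Longrightarrow\ \mathcal N(t\lambda/\sqrt2,\,1). \tag{12}$$
The log likelihood ratio of $t=1$ to $t=0$ is $\lambda/\sqrt2$ times this statistic, minus $\lambda^2/4$, plus $o_p(1)$. Hence
$$\mathrm{TV}\{\mathcal N(0,I),\mathcal N(0,I+\mathcal E)\}\to\pi(\lambda):=\Pr\{|\mathcal N(0,1)|\le\lambda/\sqrt8\}. \tag{13}$$

*Part (ii).* Take $\theta=1$, so that $S'_{ii}\asymp N^{-D/(2\rho-D)}$. By the same calculation, the target product laws for $t=0$ and $t=1$ have limiting distance $\pi\big((\lambda^2+\lambda'^2)^{1/2}\big)>\pi(\lambda)$. A randomized map cannot increase the distance in (13). This proves (ii).

*Part (i).* For independent random signs $\xi_k$, define
$$f_\xi(x)=\sqrt a\sum_k\xi_k\varphi(nx/\ell-k).$$
Its values at the sites form the vector $\Phi\xi$. Its Hölder norm is at most
$$C\sqrt a\,(n/\ell)^\alpha\le C\sqrt{c_0}\,\theta^{-\alpha-\rho/2}\,n^{\{2\alpha(\rho-D)-D\rho/2\}/(2\rho-D)}.$$
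If equality holds in place of (1), this is at most $M$ for $\theta=1$ and small $c_0$. If the reverse inequality is strict, it tends to zero for every fixed $\theta$.

We claim that $\Phi\xi+\mathcal N(0,I)$ is within $o(1)$ of $\mathcal N(0,I+\mathcal E)$. Let $L_1$ and $L_2$ be their densities with respect to $\mathcal N(0,I)$, and put $\mathcal M=\Phi^\top\Phi$. With $\xi'$ an independent copy of $\xi$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathrm EL_1^2=\mathrm Ee^{\xi^\top\mathcal M\xi'}\le\mathrm Ee^{|\mathcal M\xi|^2/2}=\mathrm EL_1L_2 .$$
Jensen's inequality gives $\mathrm EL_1L_2\ge e^{\|\mathcal E\|_F^2/2}$, and $\mathrm EL_2^2=\det(I-\mathcal E^2)^{-1/2}$. Therefore
$$\mathrm E(L_1-L_2)^2\le\det(I-\mathcal E^2)^{-1/2}-e^{\|\mathcal E\|_F^2/2}\to0 ,$$
which proves the claim.

Apply the claim to $\sqrt{1-t}\,\Phi$ and add independent $\mathcal N(0,t\mathcal E)$ noise. For every $t$, the model with random trend $\sqrt{1-t}\,f_\xi$ and covariance $I+t\mathcal E$ then has a data law within $o(1)$ of $\mathcal N(0,I+\mathcal E)$.

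Suppose a procedure has worst-case error $\epsilon$. Averaging over $\xi$ shows that a single output law lies within $\epsilon+o(1)$ of $\mathcal N(0,I+t\mathcal E)$ for each $t$. By (13), $\epsilon\ge\pi(\lambda)/2-o(1)$.

In the strict case, fix $J$ and $\epsilon'>0$. Taking $\theta$ small makes $\lambda$ as large as we wish. By (12), there are then $J+1$ disjoint events, the $j$th having limiting probability at least $1-\epsilon'$ under $\mathcal N(0,I+j\mathcal E/J)$, $0\le j\le J$. The common output law gives one of them probability at most $1/(J+1)$. Hence $\epsilon\ge1-\epsilon'-1/(J+1)-o(1)$, and the limit is $1$. □

## References

[1] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant, On the statistical complexity of sample amplification, Ann. Statist. 52 (2024) 2767–2790.

[2] F. Bachoc, Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes, J. Multivariate Anal. 125 (2014) 1–35.

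[3] A.S. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel, Matrix chaos inequalities and chaos of combinatorial type, arXiv:2412.18468.

[4] R.F. Barber, L. Janson, Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling, Ann. Statist. 50 (2022) 2514–2544.

[5] C. Butucea, A. Meister, A. Rohde, Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise, arXiv:2410.05751.

[6] T.T. Cai, M. Levine, L. Wang, Variance function estimation in multivariate nonparametric regression with fixed design, J. Multivariate Anal. 100 (2009) 126–136.

[7] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001) 233–248.

[8] T. Chu, J. Liu, J. Zhu, H. Wang, Spatio-temporal expanding distance asymptotic framework for locally stationary processes, Sankhya A (2020).

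[9] A. Dharamshi, A. Neufeld, L.L. Gao, J. Bien, D. Witten, Decomposing Gaussians with unknown covariance, arXiv:2409.11497.

[10] G.K. Golubev, M. Nussbaum, H.H. Zhou, Asymptotic equivalence of spectral density estimation and Gaussian white noise, Ann. Statist. 38 (2010) 181–214.

[11] P. Hall, I. Van Keilegom, Using difference-based methods for inference in nonparametric regression with time series errors, J. R. Stat. Soc. Ser. B 65 (2003) 443–456.

[12] E.J. Hannan, Regression for time series, in: M. Rosenblatt (Ed.), Time Series Analysis, Wiley, New York, 1963, pp. 17–37.

[13] S. Jaffard, Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990) 461–476.

[14] T. Krivobokova, P. Serra, F. Rosales, K. Klockmann, Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors, arXiv:1812.06948.

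[15] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[16] J. Leiner, B. Duan, L. Wasserman, A. Ramdas, Data fission: splitting a single data point, J. Amer. Statist. Assoc. 120 (2025) 135–146.

[17] J. Liu, T. Chu, J. Zhu, H. Wang, Semiparametric method and theory for continuously indexed spatio-temporal processes, J. Multivariate Anal. 183 (2021) 104735.

[18] K.V. Mardia, R.J. Marshall, Maximum likelihood estimation of models for residual covariance in spatial regression, Biometrika 71 (1984) 135–146.

[19] D. Nualart, The Malliavin Calculus and Related Topics, second ed., Springer, Berlin, 2006.

[20] Q. Shao, L. Yang, Oracally efficient estimation and consistent model selection for auto-regressive moving average time series with trend, J. R. Stat. Soc. Ser. B 79 (2017) 507–524.

[21] L. Wang, L.D. Brown, T.T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, Ann. Statist. 36 (2008) 646–664.
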